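\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\g}{\mathbf g}
\newcommand{\Hm}{\mathcal H^{m-1}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\hess}{\mathrm{Hess}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{o_{\mathbb P}(1)}
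\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Second Order Varadhan Theorem and the Uniform Central Limit Theorem for Diffusion Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cao} proved a central limit theorem for diffusion means that is uniform in the diffusion time down to zero, assuming that the Hessians of the diffusion Fr\'echet functions converge uniformly near the Fr\'echet mean. We prove that this convergence holds on every compact Riemannian manifold, for every continuous density and every density in $W^{1,1}$. For the uniform central limit theorem, regularity is needed only along the cut locus of the mean. For arbitrary distributions we give a sufficient condition that is also necessary when the score covariances are invertible. Finally, we construct a piecewise smooth density for which the Fr\'echet function is smooth and strongly convex near its minimum and the Hessians converge boundedly at every nearby point, but the uniform central limit theorem fails.
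\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution $\mu$ on a compact Riemannian manifold $\M$ minimizes $F^0_\mu(x)=\int d^2(x,\xi)\dd\mu(\xi)$. The integrand is singular on the cut locus, and this singularity can change the asymptotic covariance of the sample mean \citep{hlw}. The diffusion means of \citet{ehhs} minimize instead the smooth functions
\[
F^t_\mu(x)=\int_\M-2t\log K(t,x,\xi)\dd\mu(\xi),\qquad t>0,
\]
where $K$ is the heat kernel. By the theorem of \citet{varadhan}, $F^t_\mu\to F^0_\mu$ uniformly as $t\to0^+$.

It is natural to ask whether one Gaussian process describes the fluctuations of all these means, including the one at $t=0$. \citet[Theorem 5.5]{cao} proved such a uniform central limit theorem (UCLT). Besides uniqueness and nondegeneracy of the means, that theorem has three hypotheses: $\mu$ is absolutely continuous, the Hessian of the squared distance is integrable, and $\hess(F^t_\mu)$ converges uniformly on a neighborhood of the Fr\'echet mean. The last hypothesis is a second order form of Varadhan's theorem. It is hard to check, since the Hessian of the integrand can have size $1/t$ at the cut locus, and it is verified there for an explicit density on the flat torus. We prove it for large classes of densities on every compact manifold, and we determine what the UCLT requires in general.

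\subsection{Overview of the Main Results}

Write $x^t_\star$ and $x^t_n$ for the population and empirical diffusion means.
\begin{itemize}
\item \emph{An exact criterion} (Theorem~\ref{thm:criterion}). For any $\mu$ with unique means, the UCLT holds on $[0,T]$ if
\[
F^t_\mu(\Exp_{x^t_\star}v)-F^t_\mu(x^t_\star)=\tfrac12v^\top H^tv+o(|v|^2)\quad\text{uniformly in }t\in[0,T],
\]
with $H^t$ positive definite. The converse holds when the score covariances are invertible.

\item \emph{A second order Varadhan theorem} (Theorem~\ref{thm:hessian}). If $\mu$ has a density in $C(\M)+W^{1,1}(\M)$, then
\[
F^t_\mu\longrightarrow F^0_\mu\quad\text{in }C^2(\M).
\]
Nothing is assumed about the cut locus or about conjugate points.

\item \emph{A UCLT with no hypothesis on the heat kernel} (Theorem~\ref{thm:main}). Suppose that the Fr\'echet mean is unique and nondegenerate. Suppose also that, near its cut locus, $\mu$ has a density that is either in $W^{1,1}$, or bounded and continuous at almost every cut point with respect to hypersurface measure. Then the diffusion means are unique on some interval $[0,t_0]$ and satisfy the UCLT there. This applies to an open dense set of continuous densities.

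\item \emph{Sharpness} (Theorem~\ref{thm:cone}). Continuity cannot be weakened to boundedness, nor $W^{1,1}$ to bounded variation, even if $F^0_\mu$ is smooth near the mean. In our example the finite dimensional distributions converge to those of a continuous Gaussian process, but the limit along $t=n^{-1/2}$ is not Gaussian.
\end{itemize}
The main analytic step bounds the Hessian of $\log K(t,x,y)$ in $x$ by its Laplacian in $y$ (Proposition~\ref{prop:key}). One can then integrate by parts in the observation $y$, and no expansion of the heat kernel at conjugate points is needed.

\subsection{Related Works}

The closest work is \citet{cao}, which to our knowledge contains the only earlier UCLT for diffusion means on an interval containing zero. That UCLT follows from Theorem~\ref{thm:criterion} and Proposition~\ref{prop:point} below. Limit theorems at a fixed $t>0$ are due to \citet{ehhs}.

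More is known at the single time $t=0$. \citet{hlw} found the cut locus correction to the Hessian, and \citet{pal} shortened their probabilistic argument by means of a standard theorem on M-estimators. \citet{qyy} removed their volume and integrability conditions, and showed that a continuous density near the cut locus makes $F^0_\mu$ locally $C^2$. \citet{naka} obtained Gaussian fluctuations of the gradient at the sample mean when $F^0_\mu$ is $C^{1,\alpha}$. Neither the formula for the correction nor the $C^2$ regularity of $F^0_\mu$ for continuous densities is new here. Our subject is the passage $t\to0^+$, and Theorem~\ref{thm:cone} shows that smoothness of $F^0_\mu$ near the mean does not control it.

Several tools are borrowed. The midpoint method for heat kernels is due to \citet{molchanov}. \citet{neel} expressed the logarithmic Hessian as a variance over midpoints and studied its distributional limit. That limit is an average in the differentiated variable, whereas we average in the other variable. Bracketing gradients between difference quotients appears in \citet{cao} and \citet{naka}. We apply it only at minimizers, where it needs no regularity assumption. The use of semiconcavity at a Fr\'echet mean follows \citet{lh}, and the remainder condition in Lemma~\ref{lem:emp} is a uniform version of the stochastic differentiability of \citet{pollard}.

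\section{Setup}

Throughout, $\M$ is a smooth compact connected Riemannian manifold of dimension $m\ge1$ with no boundary. Its distance is $d$, its volume element is $\mathrm dy$, and $\Hm$ is Hausdorff measure. Let $K$ be the heat kernel of $\frac12\Delta$, and put
\[
\K^t=-2t\log K(t,\cdot,\cdot)\quad(t>0),\qquad \K^0=d^2 .
\]
Let $\Xi,\xi_1,\xi_2,\dots$ be independent with law $\mu$. Write $\mu_n$ for the empirical measure and $\nu_n=\sqrt n(\mu_n-\mu)$. Let $F^t_\mu(x)=\E[\K^t(x,\Xi)]$ and $F^t_n=F^t_{\mu_n}$. For each $t$, let $x^t_n$ be any measurable choice of a minimizer of $F^t_n$.

Suppose that $F^t_\mu$ has a unique minimizer $x^t_\star$ for each $t\in[0,T]$, where $0<T<\infty$. The function $\K$ is continuous on the compact set $[0,T]\times\M\times\M$. Hence $t\mapsto x^t_\star$ is continuous, $F^t_n-F^t_\mu\to0$ uniformly almost surely, and
\begin{equation}\label{eq:ulln}
\sup_{t\in[0,T]}d(x^t_n,x^t_\star)=\op;
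\end{equation}
see \citet[Theorems 3.3 and 3.4]{cao}, where the choice $T=1$ plays no role. We identify the spaces $T_{x^t_\star}\M$ with $\R^m$ by a continuous orthonormal frame and define
\[
Z^t_n=\sqrt n\,\Log_{x^t_\star}(x^t_n),\qquad \g^t(\xi)=\partial_x\K^t(x^t_\star,\xi),\qquad \Gamma^t=\E[\g^t(\Xi)\g^t(\Xi)^\top].
\]
Here $\Log_x$ is set to zero on the cut locus $\Cut_x$. We show in Appendix~\ref{app:criterion} that the score $\g^0$ exists $\mu$-almost everywhere and that $\Gamma^t$ is continuous on $[0,T]$.

\begin{definition}
The UCLT holds on $[0,T]$ if the population means are unique there and $Z_n$ converges weakly in $\ell^\infty([0,T],\R^m)$ to a tight centered Gaussian process.
\end{definition}

\section{A Criterion for the Uniform Central Limit Theorem}\label{sec:criterion}

In this section $\mu$ may be singular. Consider the following condition: there are symmetric positive definite matrices $H^t$, $t\in[0,T]$, such that
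\begin{equation}\label{eq:Q}\tag{Q}
\sup_{t\in[0,T]}\Big|F^t_\mu(\Exp_{x^t_\star}v)-F^t_\mu(x^t_\star)-\tfrac12v^\top H^tv\Big|=o(|v|^2)\quad\text{as }v\to0.
\end{equation}
For $t>0$ it forces $H^t=\hess_{x^t_\star}(F^t_\mu)$.

\begin{theorem}\label{thm:criterion}
Let $\mu$ be any probability distribution whose diffusion means are unique on $[0,T]$.
\begin{enumerate}
\item If \eqref{eq:Q} holds, then $t\mapsto H^t$ is continuous and
\begin{equation}\label{eq:linear}
\sup_{t\in[0,T]}\big|Z^t_n+(H^t)^{-1}\nu_n(\g^t)\big|=\op .
\end{equation}
The UCLT holds on $[0,T]$. Its limit $Z$ has continuous paths and covariance
\begin{equation}\label{eq:cov}
\E[Z^s(Z^t)^\top]=(H^s)^{-1}\,\E[\g^s(\Xi)\g^t(\Xi)^\top]\,(H^t)^{-1}.
\end{equation}
\item If the UCLT holds on $[0,T]$ and $\Gamma^t$ is invertible for every $t\in[0,T]$, then \eqref{eq:Q} holds.
\end{enumerate}
\end{theorem}

Off the cut locus, $\g^0=-2\Log_{x^0_\star}$ is a diffeomorphism onto an open set. Thus, if $\mu$ has a nonzero absolutely continuous part, $\Gamma^t$ is invertible at $t=0$ and hence for all small $t$.

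To verify \eqref{eq:Q}, it is enough to know the limit of the Hessians at one point of space-time.

\begin{proposition}\label{prop:point}
Suppose that the Fr\'echet mean $x^0_\star$ is unique and that $\hess_x(F^t_\mu)$ tends to a positive definite $H^0$ as $(t,x)\to(0^+,x^0_\star)$. Then, for all small $t>0$, the diffusion mean is unique and the Hessian there is positive definite. Condition \eqref{eq:Q} holds for every $T$ such that these two properties hold on $(0,T]$.
\end{proposition}

\section{Uniform Central Limit Theorems for Regular Distributions}\label{sec:regular}

\subsection{Convergence of Hessians}

\begin{proposition}\label{prop:key}
There is a constant $C$, depending only on $\M$, such that for all $t\in(0,1]$ and $x,y\in\M$,
\begin{equation}\label{eq:compare}
\partial_x^2\K^t(x,y)\le CI,\qquad |\partial_x^2\K^t(x,y)|\le C\big(C-\Delta_y\K^t(x,y)\big).
\end{equation}
Moreover, for every $\varphi\in W^{1,1}(\M)$,
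\begin{equation}\label{eq:key}
\sup_{0<t\le1}\ \sup_{x\in\M}\int_\M|\partial_x^2\K^t(x,y)|\,|\varphi(y)|\dd y\le C\|\varphi\|_{W^{1,1}}.
\end{equation}
\end{proposition}

The first inequality in \eqref{eq:compare} is known; see \citet[Lemma B.5]{cao} and the reference there. Our proof gives it along the way.

Let $\mathcal R_x$ be the set of points joined to $x$ by exactly two minimizing geodesics and conjugate to $x$ along neither. For $y\in\mathcal R_x$, these geodesics vary smoothly with their endpoints. Let $E_1,E_2$ be their squared lengths, as functions near $(x,y)$, and put
\[
\eta=\partial_x(E_1-E_2),\qquad \zeta=\partial_y(E_1-E_2).
\]
The two terminal velocities differ, so $\zeta\ne0$. The set $\mathcal R_x$ is a smooth hypersurface, given locally by $E_1=E_2$.

\begin{definition}
The distribution $\mu$ is \emph{regular at $x$} if, on an open set $O\supset\Cut_x$, it has a density $\psi=\psi_1+\psi_2$, where $\psi_1$ is bounded, Borel, and continuous at $\Hm$-almost every point of $\Cut_x$, and $\psi_2\in W^{1,1}(O)$.
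\end{definition}

Outside $O$ the distribution is arbitrary. Reading $\psi_2$ on $\mathcal R_x$ as its Sobolev trace, we set
\begin{equation}\label{eq:H}
H_\mu(x)=\int_{\M\setminus\Cut_x}\partial_x^2\K^0(x,y)\dd\mu(y)-\int_{\mathcal R_x}\frac{\eta\eta^\top}{|\zeta|}\,\psi\dd\Hm .
\end{equation}
Up to normalization, the second term is the correction of \citet{hlw}.

\begin{theorem}\label{thm:hessian}
If $\mu$ is regular at $x_0$, then both integrals defining $H_\mu(x_0)$ converge absolutely, and
\[
\lim_{(t,x)\to(0^+,x_0)}\hess_x(F^t_\mu)=H_\mu(x_0).
\]
If $\mu$ has a density in $C(\M)+W^{1,1}(\M)$, then $F^t_\mu\to F^0_\mu$ in $C^2(\M)$ as $t\to0^+$, and $\hess(F^0_\mu)=H_\mu$.
\end{theorem}

\subsection{Uniform Central Limit Theorem}

The hypotheses of our main theorem involve only $\mu$ and the distance function.

\begin{theorem}\label{thm:main}
Let $\mu$ have a unique Fr\'echet mean $x^0_\star$ and be regular at $x^0_\star$.
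\begin{enumerate}
\item Suppose that $H^0=H_\mu(x^0_\star)$ is positive definite. Then there is $t_0>0$ such that, for $t\in(0,t_0]$, the mean $x^t_\star$ is unique and $H^t=\hess_{x^t_\star}(F^t_\mu)$ is positive definite. The UCLT holds on $[0,t_0]$, with \eqref{eq:linear} and \eqref{eq:cov}. The same is true on every $[0,T]$ such that uniqueness and positive definiteness persist on $(0,T]$.
\item Conversely, if $\Gamma^0$ is invertible and the UCLT holds on some interval $[0,T]$, then $H_\mu(x^0_\star)$ is positive definite.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Among the continuous probability densities on $\M$, with the uniform norm, those satisfying the hypotheses of Theorem~\ref{thm:main}(i) form an open dense set.
\end{corollary}

The corrected Hessian can also be estimated without locating the cut locus.

\begin{corollary}\label{cor:plugin}
Under the hypotheses of Theorem~\ref{thm:main}(i), if $t_n\to0$ and $nt_n/\log n\to\infty$, then $\hess_{x^0_n}(F^{t_n}_n)\to H_\mu(x^0_\star)$ almost surely.
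\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Circle and Spheres}

On $\R/2\pi\mathbb Z$ we have $\mathcal R_0=\{\pi\}$ and $|\eta|=|\zeta|=4\pi$. Thus \eqref{eq:H} gives the known value $H_\mu(0)=2-4\pi\psi(\pi)$. For a density, regularity at $0$ requires continuity only at the point $\pi$. Jumps of $\psi$ may accumulate at $\pi$. In that case $F^0_\mu$ is not $C^2$ on any neighborhood of $0$, so the Hessians cannot converge uniformly there.

If $\Hm(\Cut_x)=0$, any distribution with a bounded density near $\Cut_x$ is regular at $x$. This covers the round spheres of dimension at least two.

\subsection{Cone}

Consider the truncated flat cone
\[
\mathbb A=\{z\in\R^2:\tfrac1{10}<|z|<10\}/\{\pm1\},
\]
and let $\bar x$ be the class of $(1,0)$. Let $\M$ be any compact connected surface with an open subset isometric to $\mathbb A$, for instance a sphere obtained by capping both ends smoothly.

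\begin{theorem}\label{thm:cone}
There are a closed disc $U$ centered at $\bar x$, a time $t_0>0$, and a distribution $\mu$ on $\M$ with a bounded density, smooth except for a jump across one segment, with the following properties.
\begin{enumerate}
\item The diffusion means are unique on $[0,t_0]$, and $x^0_\star=\bar x$. The function $F^0_\mu$ is smooth on $U$, and $I\le\hess_x(F^t_\mu)\le3I$ on $[0,t_0]\times U$. For every $x\in U$, $\hess_x(F^t_\mu)\to\hess_x(F^0_\mu)$ as $t\to0^+$.
\item We have $\sup_{t\le t_0}|Z^t_n|=O_{\mathbb P}(1)$. The finite dimensional distributions of $Z_n$ converge to those of a continuous centered Gaussian process on $[0,t_0]$ with covariance \eqref{eq:cov}, where $H^t=\hess_{x^t_\star}(F^t_\mu)$.
\item For $t_n=n^{-1/2}$, the vectors $Z^{t_n}_n$ converge to a non-Gaussian law. The UCLT holds on no interval $[0,T]$.
\end{enumerate}
\end{theorem}

In particular, uniform convergence of the Hessians in \citet[Theorem 5.5]{cao} cannot be replaced by bounded pointwise convergence. In the construction, the jumps of the density at different cut points cancel exactly in $F^0_\mu$. The heat kernel smooths each of them over a distance of order $t/|\eta|$. Since $|\eta|$ varies along the cut locus of the cone, the cancellation is lost at scale $t$.

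\section{Discussion}

For continuous and Sobolev densities, uniformity in small diffusion times costs nothing beyond uniqueness and nondegeneracy of the Fr\'echet mean. For rougher distributions it is a real additional restriction, described by \eqref{eq:Q}. We have not addressed rates of convergence or noncompact manifolds. The necessity of \eqref{eq:Q} is proved only for invertible score covariances.

\section{AI Usage Disclosure}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Notations}

The letters $c,C$ denote positive constants, not always the same, which do not depend on $n$, on $t$, or on the points under consideration. Covariant derivatives in $x$ are written $\partial^k_x$, and tensors at nearby points are compared in a smooth orthonormal frame. Matrices carry the Hilbert--Schmidt norm, and $v^{\otimes2}=vv^\top$. Probabilities and expectations are outer ones where necessary. The set $\Omega=\{(x,y):y\notin\Cut_x\}$ is open and symmetric, and $d^2$ and $\Log$ are smooth on it.

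\section{Technical Results from Riemannian Geometry}

\subsection{Known Estimates}

We use the following results, in which $t\in(0,1]$ unless stated otherwise.
\begin{enumerate}[label=(K\arabic*)]
\item $ct^{-m/2}e^{-d^2/2t}\le K\le Ct^{-m}e^{-d^2/2t}$ on $\M\times\M$ \citep[Theorem 5.3.4]{hsu}.
\item For $k\ge1$, $|\partial^k_x\log K|\le C_k(t^{-1/2}+d/t)^k$ \citep{hsu99}. In particular $|\partial_x^k\K^t|\le C_kt^{1-k}$.
\item As $t\to0^+$, the function $(2\pi t)^{m/2}e^{d^2/2t}K$ converges locally uniformly on $\Omega$, with all spatial derivatives. Its limit is the Jacobian of $\Exp_x$ at $\Log_xy$, raised to the power $-1/2$ \citep[Theorem 1.1]{ludewig}. Hence $\partial^k_x\K^t=\partial_x^k\K^0+O(t)$ for $k\ge1$, uniformly on compact subsets of $\Omega$.
\item For $s,t\in[0,1]$, $\sup_\xi|\K^t(x,\xi)-\K^s(y,\xi)|\le C(d(x,y)+|t-s|^{1/3})$ \citep[Lemma B.6]{cao}. By smoothness this extends to $[0,T]$.
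\item For every $x$, the set $\mathcal B_x=\Cut_x\setminus\mathcal R_x$ has $\Hm(\mathcal B_x)=0$ \citep[Theorem 2.7]{mmu}. It is empty when $m=1$.
\end{enumerate}
We combine these with the semigroup identity
\begin{equation}\label{eq:CK}
K(t,x,y)=\int_\M K(t/2,x,z)K(t/2,z,y)\dd z.
\end{equation}
Its phase is $\Psi(x,y,z)=2d^2(x,z)+2d^2(z,y)$. We have $\Psi\ge d^2(x,y)$, with equality exactly when $z$ is the midpoint of a minimizing geodesic. In that case $(x,z)$ and $(y,z)$ lie in $\Omega$.

\subsection{The Heat Kernel near a Regular Cut Point}

The next lemma is Molchanov's expansion, with the uniformity that we need.

\begin{lemma}\label{lem:two}
Let $y_0\in\mathcal R_{x_0}$. On a neighborhood of $(x_0,y_0)$, every minimizing geodesic belongs to one of the two smooth families, $d^2=\min(E_1,E_2)$, and
\[
K=(2\pi t)^{-m/2}\big(a_1^te^{-E_1/2t}+a_2^te^{-E_2/2t}\big).
\]
As $t\to0^+$, the functions $a_i^t(x,y)$ converge uniformly, with their first two $x$-derivatives, to smooth positive functions $a^0_i$. If the metric is flat near the two geodesics, then $a_i^0=1$.
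\end{lemma}

\begin{proof}
The minimizers of $\Psi(x_0,y_0,\cdot)$ are the two midpoints $z_1,z_2$. The Hessian at $z_i$ is a positive multiple of the index form on broken Jacobi fields vanishing at both ends. It is positive definite because the geodesic has no conjugate point. The Morse lemma with parameters gives coordinates $u$ near $z_i$, depending smoothly on $(x,y)$, in which $\Psi=E_i(x,y)+|u|^2$.

Choose cutoffs $\chi_i(z)$ with disjoint supports in these charts, equal to one near $z_i$. After shrinking the neighborhood of $(x_0,y_0)$, we have $\Psi\ge\max(E_1,E_2)+c$ on the support of $1-\chi_1-\chi_2$. This proves the statements about geodesics and $d^2$.

By (K3), the part of \eqref{eq:CK} weighted by $\chi_i$ equals
\[
(\pi t)^{-m}e^{-E_i/2t}\int_{\R^m}e^{-|u|^2/2t}\,b_i^t(x,y,u)\dd u .
\]
Here $b_i^t$ is supported in a fixed compact set of $u$ and converges with all spatial derivatives. The substitution $u=\sqrt t\,u'$ gives the required form, with $a_i^0=2^mb_i^0(x,y,0)>0$. In the flat case we can take $u=2z-x-y$, and then $b_i^0(x,y,0)=2^{-m}$.

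By (K1) and (K2), the remaining part of \eqref{eq:CK} and its first two $x$-derivatives are $O(t^{-2m-2}e^{-(E_1+c)/2t})$. We absorb this part into $a_1^t$.
\end{proof}

The lemma shows that $\mathcal R_x$ is relatively open in $\Cut_x$, so $\mathcal B_x$ is compact. For small $t$, put
\[
A_i=E_i-2t\log a_i^t,\qquad \tau=\frac{A_1-A_2}{4t},\qquad \lambda_1=\frac{1-\tanh\tau}2,\qquad\lambda_2=1-\lambda_1 .
\]
Differentiating $-2t\log(e^{-A_1/2t}+e^{-A_2/2t})$ gives
\begin{equation}\label{eq:branches}
\partial_x\K^t=\sum_{i=1}^2\lambda_i\partial_xA_i,\qquad
\partial^2_x\K^t=\sum_{i=1}^2\lambda_i\partial_x^2A_i-\frac{\sech^2\tau}{8t}\big(\partial_x(A_1-A_2)\big)^{\otimes2}.
\end{equation}

\section{Background on Empirical Processes and Couplings}

For a class $\mathcal F$ of measurable functions, let $N_{[\,]}(\epsilon)$ be its bracketing number in $L^2(\mu)$, and let $J(\sigma)=\int_0^\sigma(1+\log N_{[\,]}(\epsilon))^{1/2}\dd\epsilon$. The first three facts below are from \citet{vw}.
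\begin{enumerate}[label=(P\arabic*)]
\item A uniformly bounded class with $J(1)<\infty$ is Donsker (Theorem 2.5.6). The limit process has paths that are continuous for the $L^2(\mu)$ distance.
\item If $\mu(f^2)<\sigma^2$ and $\|f\|_\infty\le B$ for all $f\in\mathcal F$, then (Lemma 3.4.2)
\[
\E\sup_{f\in\mathcal F}|\nu_n(f)|\le CJ(\sigma)\Big(1+\frac{BJ(\sigma)}{\sigma^2\sqrt n}\Big).
\]
\item If $X_n$ converges weakly to a tight limit $X$, then $\E h(X_n)\to\E h(X)$ uniformly over $1$-Lipschitz functions $h$ bounded by one (Section 1.12).
\item Two probability measures on $\R^m$, the first absolutely continuous, have exactly one coupling with cyclically monotone support \citep{mccann}.
\end{enumerate}

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:criterion}}\label{app:criterion}

We use the first bound in \eqref{eq:compare}, whose proof below is independent of this subsection. Assume that the means are unique on $[0,T]$. For $|v|\le1$ let
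\[
f^t_v(\xi)=\K^t(\Exp_{x^t_\star}v,\xi)-\K^t(x^t_\star,\xi).
\]
There is a constant $L$ such that, for all $t\in[0,T]$ and all $\xi$, the map $v\mapsto f^t_v(\xi)$ is $L$-Lipschitz and $v\mapsto f_v^t(\xi)-L|v|^2$ is concave. For $t\in(0,1]$ this follows from (K2), \eqref{eq:compare} and the chain rule. It extends to $t=0$ by Varadhan's theorem and to $t\in[1,T]$ by smoothness.

Minimality gives $\mu(f^t_v)\ge0$. Consider the one-sided derivatives of $f^t_v(\xi)$ at $v=0$ in the coordinate directions $e_j$ and $-e_j$. Their sum is nonpositive by concavity, and each has nonnegative mean by dominated convergence. So both have mean zero, and their sum vanishes almost surely. A concave function is differentiable wherever all its partial derivatives exist. Therefore $\g^0$ exists outside a $\mu$-null set, which we discard, and $\mu(\g^t)=0$ for all $t$.

Define $r^t_v=v^\top\g^t+L|v|^2-f^t_v$. Concavity and minimality give
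\begin{equation}\label{eq:rem}
0\le r^t_v\le3L|v|,\qquad \mu(r_v^t)\le L|v|^2,\qquad\text{and hence}\qquad\mu\big((r^t_v)^2\big)\le3L^2|v|^3 .
\end{equation}

\begin{lemma}\label{lem:emp}
The map $t\mapsto\g^t$ is continuous in $L^2(\mu)$. The processes $G^t_n=\nu_n(\g^t)$ converge weakly in $\ell^\infty([0,T],\R^m)$ to a continuous centered Gaussian process $G$. For every sequence $\delta_n\to0$,
\begin{equation}\label{eq:stochdiff}
\sup_{t\in[0,T]}\ \sup_{|v|\le\delta_n}\frac{|\nu_n(f^t_v-v^\top\g^t)|}{|v|+n^{-1/2}}=\op .
\end{equation}
\end{lemma}

\begin{proof}
Fix a coordinate $j$ and $\epsilon\in(0,1)$. With $\delta=\epsilon^2$, put
\[
l^t=f^t_{\delta e_j}/\delta-L\delta,\qquad u^t=-f^t_{-\delta e_j}/\delta+L\delta .
\]
By \eqref{eq:rem}, $l^t\le\g^t_j\le u^t$, and $u^t-l^t=(r^t_{\delta e_j}+r^t_{-\delta e_j})/\delta$ has $L^2(\mu)$ norm at most $C\epsilon$. Thus $t\mapsto\g_j^t$ is a uniform limit of the continuous maps $t\mapsto l^t$ into $L^2(\mu)$.

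Each $f^t_v$ is a difference of two functions $\K^t(x,\cdot)$. By (K4), the covering numbers of $\{f^t_v\}$ in the uniform norm therefore grow polynomially. Partition $[0,T]$ into at most $C\epsilon^{-C}$ sets, on each of which both functions $f^t_{\pm\delta e_j}$ vary by at most $\epsilon^3$ in that norm. Choose one time $s$ from each set. The brackets $[l^s-\epsilon,u^s+\epsilon]$ cover $\{\g^t_j\}$ and have size at most $C\epsilon$. Now (P1) gives the convergence of $G_n$ and the continuity of $G$.

Since $\g^t$ is bounded, discretizing $v$ shows that $\{r^t_v\}$ also has polynomial bracketing numbers. Apply (P2) to the subclass $|v|\le\rho$, with $\sigma=2L\rho^{3/2}$ and $B=3L\rho$. This yields
\[
\E\sup_{t,\,|v|\le\rho}\frac{|\nu_n(r^t_v)|}{\rho}\le C\Big(\sqrt{\rho\log(e/\rho)}+\frac{\log(e/\rho)}{\sqrt n}\Big).
\]
We may assume $\delta_n\ge n^{-1/2}$. Sum this bound over $\rho=2^kn^{-1/2}\le2\delta_n$, $k\ge0$. Since $\nu_n$ vanishes on constants, the left side of \eqref{eq:stochdiff} has expectation at most $C(\delta_n^{1/4}+n^{-1/2}\log^2n)$, which tends to zero.
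\end{proof}

Put $\phi^t_n(w)=n\mu(f^t_{w/\sqrt n})$ for $|w|\le\sqrt n$. Then $0\le\phi^t_n(w)\le L|w|^2$, and $\phi^t_n-L|\cdot|^2$ is concave. So every sequence $\phi^{t_k}_{n_k}$ with $n_k\to\infty$ has a locally uniformly convergent subsequence.

By \eqref{eq:ulln}, we can choose $\delta_n\to0$ such that $\sqrt n\delta_n\to\infty$ and $\sup_td(x^t_n,x^t_\star)\le\delta_n$ with probability tending to one. Lemma~\ref{lem:emp} gives
\begin{equation}\label{eq:expand}
n\mu_n(f^t_{w/\sqrt n})=\phi^t_n(w)+w^\top G^t_n+\op(1+|w|),
\end{equation}
uniformly in $t\in[0,T]$ and $|w|\le\sqrt n\delta_n$. With probability tending to one, $Z^t_n$ minimizes the left side over this ball for every $t$.

\begin{lemma}\label{lem:limit}
Suppose that $n_k\to\infty$, $t_k\to t$, and $\phi^{t_k}_{n_k}\to\phi$ locally uniformly.
\begin{enumerate}
\item Every weak limit point of $(-G^{t_k}_{n_k},Z^{t_k}_{n_k})$ has first marginal $\mathcal N(0,\Gamma^t)$ and is concentrated on
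\[
S=\{(p,z):\phi(w)\ge\phi(z)+p^\top(w-z)\text{ for all }w\in\R^m\}.
\]
\item Suppose that $\Gamma^t$ is invertible and that $Z^{t_k}_{n_k}$ converges in law to $\mathcal N(b,\Sigma)$. Let $A$ be the symmetric positive semidefinite solution of $A\Gamma^tA=\Sigma$. Then $b=0$, $A$ is invertible, and $\phi(w)=\frac12w^\top A^{-1}w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first marginal is given by Lemma~\ref{lem:emp}. For a fixed rational $w$, compare the values of \eqref{eq:expand} at $Z^{t_k}_{n_k}$ and at $w$, and pass to the limit. The inequality defining $S$ holds almost surely for this $w$. By continuity it holds almost surely for all $w$.

(ii) The pairs are tight, so they have a limit point $(Y,Z)$. The set $S$ is closed. Summing its defining inequalities around a cycle shows that it is cyclically monotone. The pair $(Y,b+AY)$ has the same marginals as $(Y,Z)$, and its support is the graph of the gradient of a convex function. By (P4) the two pairs have the same law. Since $Y$ has full support, $(p,b+Ap)\in S$ for every $p\in\R^m$.

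Taking $w=0$ gives $p^\top(b+Ap)\ge0$ for all $p$, so $b=0$. If $Ap=0$, then $p^\top w\le\phi(w)\le L|w|^2$ for all $w$, so $p=0$. Thus $A$ is invertible, and $\phi$ has a supporting affine function of slope $A^{-1}z$ at every $z$. Hence $\phi$ is convex with gradient $A^{-1}z$ almost everywhere. Together with $\phi(0)=0$, this identifies $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i) For fixed $w$, the continuous functions $t\mapsto\phi^t_n(w)$ converge uniformly to $\frac12w^\top H^tw$. Hence $H^t$ is continuous, and $H^t\ge cI$ on $[0,T]$. Let $W^t_n=-(H^t)^{-1}G^t_n$, so that $\sup_t|W^t_n|=O_{\mathbb P}(1)$. By \eqref{eq:Q}, the right side of \eqref{eq:expand} equals
\[
\tfrac12(w-W^t_n)^\top H^t(w-W^t_n)-\tfrac12(W^t_n)^\top H^tW^t_n+\op(1+|w|^2).
\]
Comparing $w=Z^t_n$ with $w=W^t_n$ gives, uniformly in $t$,
\[
|Z^t_n-W^t_n|^2\le\op\big(1+|W^t_n|^2+|Z^t_n-W^t_n|^2\big).
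\]
This proves \eqref{eq:linear}. The UCLT follows from Lemma~\ref{lem:emp}, with $Z^t=-(H^t)^{-1}G^t$.

(ii) Let $\Sigma^t$ be the covariance of the limit process at time $t$. These matrices are bounded, because the process is tight in $\ell^\infty$. Set
\[
A^t=(\Gamma^t)^{-1/2}\big((\Gamma^t)^{1/2}\Sigma^t(\Gamma^t)^{1/2}\big)^{1/2}(\Gamma^t)^{-1/2}.
\]
Evaluation at $t$ is $1$-Lipschitz. By (P3), the bounded Lipschitz distance between the law of $Z^t_n$ and $\mathcal N(0,\Sigma^t)$ therefore tends to zero uniformly in $t$.

Take any $n_k\to\infty$ and $t_k\in[0,T]$. Along a subsequence, $t_k$, $\Sigma^{t_k}$ and $\phi^{t_k}_{n_k}$ all converge. Then $Z^{t_k}_{n_k}$ has a Gaussian limit, and $A^{t_k}$ tends to the matrix $A$ of Lemma~\ref{lem:limit}(ii), which is invertible. Constant sequences $t_k$ show that each $A^t$ is invertible, so we may put $H^t=(A^t)^{-1}$. For general sequences, the lemma shows that $\phi^{t_k}_{n_k}(w)-\frac12w^\top H^{t_k}w\to0$ locally uniformly along the subsequence. As the sequences were arbitrary,
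\[
\sup_{t\in[0,T]}\ \sup_{|w|\le2}\big|\phi^t_n(w)-\tfrac12w^\top H^tw\big|\longrightarrow0 .
\]
For small $v\ne0$, take $n=\lceil|v|^{-2}\rceil$ and $w=\sqrt nv$. This gives \eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
On a small convex ball centered at $x^0_\star$ we have $\hess(F^t_\mu)\ge cI$ for all small $t>0$. Since $F^t_\mu\to F^0_\mu$ uniformly, all minimizers lie in this ball when $t$ is small. This proves the first assertion.

Let $\epsilon>0$. There are $t_1,\rho>0$ such that, for $0<t\le t_1$ and $|v|\le\rho$, the second derivative of $s\mapsto F^t_\mu(\Exp_{x^t_\star}(sv))$ on $[0,1]$ is within $\epsilon|v|^2$ of $v^\top H^0v$. By Taylor's formula, the error in \eqref{eq:Q} is at most $\epsilon|v|^2$ for these $t$ and $v$. Since $H^t\to H^0$, letting $t\to0^+$ gives the same bound at $t=0$. On $[t_1,T]$ the error is uniformly $O(|v|^3)$, by smoothness.
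\end{proof}

\subsection{Proofs of Section~\ref{sec:regular}}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By compactness, there are $\epsilon>0$ and a compact set $\Omega'\subset\Omega$ that contains $(x,z)$ and $(y,z)$ whenever $\Psi(x,y,z)\le d^2(x,y)+\epsilon$. Given $x$ and $y$, let $N$ be the set of such $z$. Consider the probability measure
\[
\varrho(\mathrm dz)=\frac{K(t/2,x,z)K(t/2,z,y)}{K(t,x,y)}\dd z .
\]
By (K1),
\begin{equation}\label{eq:tail}
\varrho(\M\setminus N)\le Ct^{-3m/2}e^{-\epsilon/2t}\le Ct .
\end{equation}
Write $K(t/2,x,z)=\exp(-\K^{t/2}(x,z)/t)$ in \eqref{eq:CK}, and differentiate the logarithm twice. With $X(z)=\partial_x\K^{t/2}(x,z)$, we obtain
\begin{equation}\label{eq:variance}
\partial^2_x\K^t(x,y)=2\int\partial_x^2\K^{t/2}(x,z)\,\varrho(\mathrm dz)-P,\qquad
P=\frac1t\iint\big(X(z)-X(z')\big)^{\otimes2}\varrho(\mathrm dz)\varrho(\mathrm dz').
\end{equation}
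The first integral is bounded: use (K3) on $N$, and (K2) with \eqref{eq:tail} on its complement. Since $P\ge0$, the first inequality in \eqref{eq:compare} follows.

On $N$ we have $X(z)=-2\Log_xz+O(t)$, by (K3). Moreover, uniformly in $x,y$ and $z,z'\in N$,
\[
c\,d(z,z')\le|\Log_xz-\Log_xz'|\le C\,d(z,z').
\]
The lower bound holds because $\Exp_x$ is uniformly Lipschitz on the ball whose radius is the diameter of $\M$. The upper bound holds because $\Log$ is bounded, and has bounded derivative on a neighborhood of $\Omega'$. Off $N$ we use \eqref{eq:tail} and the bound $|X|\le C$ from (K2). Altogether,
\[
c(1+D)\le1+\tr P\le C(1+D),\qquad\text{where}\quad D=\frac1t\iint d^2(z,z')\,\varrho(\mathrm dz)\varrho(\mathrm dz').
\]
With \eqref{eq:variance}, this gives
\[
|\partial_x^2\K^t|\le C(1+D),\qquad 1+D\le C(C-\Delta_x\K^t).
\]
Both $D$ and $\K^t$ are symmetric in $x$ and $y$. The last inequality therefore holds with $\Delta_y$ in place of $\Delta_x$, which proves \eqref{eq:compare}.

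Finally, $|\varphi|\in W^{1,1}(\M)$, and integration by parts gives
\[
\int|\partial^2_x\K^t|\,|\varphi|\dd y\le C\int\big(C|\varphi|+\langle\partial_y\K^t,\nabla|\varphi|\rangle\big)\dd y .
\]
Since $|\partial_y\K^t|\le C$ by (K2), we obtain \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Write $\mathcal R=\mathcal R_{x_0}$ and $\mathcal B=\mathcal B_{x_0}$. Define matrix valued measures
\[
\Lambda^t_x=\partial_x^2\K^t(x,y)\dd y,\qquad
\Lambda=\mathbf 1_{\M\setminus\Cut_{x_0}}\,\partial_x^2\K^0(x_0,y)\dd y-\frac{\eta\eta^\top}{|\zeta|}\,\Hm|_{\mathcal R}.
\]
By Lemma~\ref{lem:two}, $\Lambda$ is locally finite on the open set $\M\setminus\mathcal B$. Call a function \emph{admissible} if it is bounded, Borel, and continuous at $\Hm$-almost every point of $\Cut_{x_0}$. We shall prove that
\begin{equation}\label{eq:weak}
\Lambda^t_x(\varphi)\to\Lambda(\varphi)\quad\text{as }(t,x)\to(0^+,x_0)
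\end{equation}
for every admissible $\varphi$ and every $\varphi\in W^{1,1}(\M)$.

\emph{Step 1: admissible functions vanishing near $\mathcal B$.} By a partition of unity, we may assume that $\varphi$ is supported in a small neighborhood of a point $y_0\notin\mathcal B$. If $y_0\notin\Cut_{x_0}$, then (K3) gives \eqref{eq:weak}.

If $y_0\in\mathcal R$, we use \eqref{eq:branches}. The sum $\sum_i\lambda_i\partial_x^2A_i$ is bounded and tends to $\partial^2_x\K^0(x_0,y)$ at every $y\notin\mathcal R$. Its integral against $\varphi$ therefore converges to the absolutely continuous part of $\Lambda(\varphi)$.

For the other term, complete $s=(E_1-E_2)(x,y)$ to a coordinate system $(s,y')$ near $y_0$, with $y'$ independent of $x$. This is possible because $\zeta\ne0$. Write $y=Y_x(s,y')$ and $\mathrm dy=j_x\dd s\dd y'$. Both $Y_x$ and $j_x$ depend smoothly on $x$. Let $\beta^t=\frac12\log(a^t_1/a^t_2)$. After the substitution $s=4t\sigma$, the integral of this term becomes
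\[
-\iint\tfrac12\sech^2(\sigma-\beta^t)\,\big(\partial_x(A_1-A_2)\big)^{\otimes2}\,\varphi\,j_x\dd\sigma\dd y',
\]
where the functions of $y$ are evaluated at $Y_x(4t\sigma,y')$ and the integrand is extended by zero outside the chart. The integrand is bounded by $Ce^{-2|\sigma|}$, and $y'$ ranges over a bounded set. For almost every $y'$, the function $\varphi$ is continuous at the limit point $Y_{x_0}(0,y')$. The limit of $\beta^t$ does not depend on $\sigma$, and $\int_\R\frac12\sech^2=1$. By dominated convergence, the integral tends to $-\int\eta\eta^\top\varphi\,j_{x_0}\dd y'$, taken over $s=0$. On that hypersurface $j_{x_0}\dd y'=|\zeta|^{-1}\dd\Hm$. This proves \eqref{eq:weak} in the present case.

\emph{Step 2: a bound for $\Lambda$.} By Step 1, $\Lambda^t_x\to\Lambda$ vaguely on $\M\setminus\mathcal B$. Total variation is lower semicontinuous under vague convergence. Hence \eqref{eq:key} gives
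\begin{equation}\label{eq:key0}
\int_{\M\setminus\mathcal B}|\varphi|\dd|\Lambda|\le C\|\varphi\|_{W^{1,1}}
\end{equation}
for every Lipschitz function $\varphi$ on $\M$. In particular, $|\Lambda|$ is finite.

For $\varphi\in W^{1,1}(\M)$, take smooth functions converging to $\varphi$ in $W^{1,1}$. Their traces converge in $L^1_{\rm loc}(\mathcal R)$. A subsequence therefore converges $|\Lambda|$-almost everywhere, and Fatou's lemma extends \eqref{eq:key0} to $\varphi$. The two parts of $\Lambda$ are mutually singular, so each satisfies \eqref{eq:key0} separately.

\emph{Step 3: removing $\mathcal B$.} Let $\epsilon>0$. By (K5) and compactness, $\mathcal B$ is covered by finitely many open balls $B(y_i,r_i)$ with $r_i\le1$ and $\sum_ir_i^{m-1}<\epsilon$. Let $\chi_i:\M\to[0,1]$ be $r_i^{-1}$-Lipschitz, equal to one on $B(y_i,r_i)$, and zero outside $B(y_i,2r_i)$. Put $\chi=\max_i\chi_i$, or $\chi=0$ if $\mathcal B$ is empty. Then $\|\chi\|_{W^{1,1}}\le C\epsilon$. For admissible $\varphi$, \eqref{eq:key} and \eqref{eq:key0} give
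\[
|\Lambda^t_x(\chi\varphi)|+|\Lambda(\chi\varphi)|\le C\epsilon\sup|\varphi| ,
\]
while Step 1 applies to $(1-\chi)\varphi$. Letting $\epsilon\to0$ proves \eqref{eq:weak} for all admissible functions, and in particular for smooth ones. By density, \eqref{eq:key} and \eqref{eq:key0} then give \eqref{eq:weak} on $W^{1,1}(\M)$.

\emph{Step 4: conclusion.} Choose $\omega\in C_c^\infty(O)$ equal to one near $\Cut_{x_0}$. Steps 2 and 3 apply to $\omega\psi_1$ and $\omega\psi_2$. For $x$ near $x_0$ and $y$ in the support of $1-\omega$, the pair $(x,y)$ stays in a compact subset of $\Omega$. Thus (K3) handles the measure $(1-\omega)\mu$. Adding the three contributions proves the first assertion.

A density in $C(\M)+W^{1,1}(\M)$ is regular at every point. The joint limit then exists at every point of $\{0\}\times\M$. So $\hess_x(F^t_\mu)$ extends continuously to $[0,1]\times\M$, and it converges uniformly to $H_\mu$. Since $F^t_\mu\to F^0_\mu$ uniformly and $\|\grad f\|_\infty\le C(\|f\|_\infty+\|\hess f\|_\infty)$, the convergence holds in $C^2(\M)$.
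\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:hessian}, Proposition~\ref{prop:point} and Theorem~\ref{thm:criterion}(i).

For (ii), decrease $T$ so that $\Gamma^t$ is invertible on $[0,T]$. By Theorem~\ref{thm:criterion}(ii), $F^0_\mu$ has a second order expansion at $x^0_\star$ with a positive definite matrix. The Taylor argument in the proof of Proposition~\ref{prop:point} does not use positivity, and it identifies this matrix as $H_\mu(x^0_\star)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Write $F^0_\psi$ for the Fr\'echet function of a density $\psi$. Theorem~\ref{thm:hessian} and \eqref{eq:key} with $\varphi=1$ give $\|F^0_\psi-F^0_{\psi'}\|_{C^2}\le C\|\psi-\psi'\|_\infty$. Having a unique nondegenerate minimum is an open condition in $C^2(\M)$, so the set is open.

Let $x$ be any Fr\'echet mean of $\psi$. Choose a continuous density $b$ supported in $B(x,\rho)$ whose image measure under $\Log_x$ is symmetric about zero. For small $\rho$, the function $F^0_b$ has a critical point at $x$ and a positive definite Hessian on $B(x,3\rho)$. Outside that ball, $F^0_b\ge4\rho^2>F^0_b(x)$. So $x$ is its unique nondegenerate minimizer. The same is then true for $(1-\epsilon)\psi+\epsilon b$, for every $\epsilon\in(0,1)$.
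\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
By Theorem~\ref{thm:hessian}, $\hess_x(F^t_\mu)$ is bounded for small $t$ and $x$ in a small ball $B$ about $x^0_\star$. The one-sided bound in \eqref{eq:compare} implies $|\partial_x^2\K^t|\le C-\Delta_x\K^t$. Hence $\E|\partial_x^2\K^t(x,\Xi)|\le C$ for these $t$ and $x$.

By (K2), the entries of $\partial_x^2\K^t(x,\Xi)$ are bounded by $C/t$ and are $Ct^{-2}$-Lipschitz in $x$. Their variances are therefore at most $C/t$. Apply Bernstein's inequality on a $t_n^3$-net of $B$. For each $\epsilon>0$ and large $n$, it gives
\[
\mathbb P\Big[\sup_{x\in B}|\hess_x(F^{t_n}_n-F^{t_n}_\mu)|>\epsilon\Big]\le Ct_n^{-3m}e^{-c_\epsilon nt_n}.
\]
The right side is summable. We conclude by the Borel--Cantelli lemma, Theorem~\ref{thm:hessian}, and the almost sure convergence $x^0_n\to x^0_\star$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:examples}}

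\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{Step 1: the kernel.} Let $\mathcal W=\{\frac12\le|z|\le3\}/\{\pm1\}$. Represent two points of $\mathcal W$ by vectors with $x\cdot y\ge0$. The segment between them stays in $\mathbb A$. Its length is at most $(|x|^2+|y|^2)^{1/2}$, which is less than $|x|+|y|-\frac15$. Any path between them that leaves $\mathbb A$ has length at least $|x|+|y|-\frac15$. Therefore
\begin{equation}\label{eq:conedist}
d^2(x,y)=|x|^2+|y|^2-2|x\cdot y|\quad\text{on }\mathcal W\times\mathcal W .
\end{equation}
If $x\cdot y\ne0$, then $(x,y)\in\Omega$. If $x\cdot y=0$, then $y\in\mathcal R_x$, with $E_1=|x-y|^2$ and $E_2=|x+y|^2$. The metric is flat along all these geodesics, so the amplitudes in (K3) and Lemma~\ref{lem:two} tend to one. Using \eqref{eq:branches} and a finite cover, we obtain, uniformly on $\mathcal W\times\mathcal W$,
\begin{equation}\label{eq:cone}
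\partial_x\K^t=2x-2y\tanh\vartheta+o(t),\qquad
\partial_x^2\K^t=2I-\frac2t\,yy^\top\sech^2\vartheta+o(1),\qquad \vartheta=\frac{x\cdot y}t+o(1).
\end{equation}

\emph{Step 2: a smooth density.} Let $U$ be the closed disc of radius $\frac14$ about $\bar x$. Let $b_2$ be a smooth radial probability density, supported in $\mathcal W$ and positive on $\{1\le|y|\le2\}$. By \eqref{eq:conedist}, $F^0_{b_2}$ is a polynomial in $|x|$ on $\mathcal W$.

Let $b_1$ be a smooth probability density supported in $B(\bar x,\frac1{20})$, with Euclidean barycenter $\bar y$. Then $F^0_{b_1}(x)=|x-\bar y|^2+\text{const}$ on $U$. Also $F^0_{b_1}(\bar x)\le\frac1{400}$, and $F^0_{b_1}\ge\frac1{25}$ outside the interior of $U$.

Put $\psi_0=(1-\epsilon)b_1+\epsilon b_2$. For small $\epsilon>0$ we can choose $\bar y=\bar x+O(\epsilon)$ so that $\grad_{\bar x}(F^0_{\psi_0})=0$. We fix $\epsilon$ so small that $\frac32I\le\hess(F^0_{\psi_0})\le\frac52I$ on $U$, and $F^0_{\psi_0}\ge F^0_{\psi_0}(\bar x)+\frac1{50}$ outside the interior of $U$.

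\emph{Step 3: the perturbation.} Write $y=r(\sin\theta,\cos\theta)$ with $|\theta|\le\pi/2$. Let $q(\theta)$ be odd, supported in $[-\pi/4,\pi/4]$, equal to $\sign\theta$ near zero, and smooth elsewhere. Choose $h\in C_c^\infty((1,2))$ with
\begin{equation}\label{eq:moments}
\int rh(r)\dd r=\int r^2h(r)\dd r=0,\qquad\int r^3h(r)\dd r\ne0 .
\end{equation}
For small $\kappa>0$, $\psi=\psi_0+\kappa h(r)q(\theta)$ is a probability density. Let $\mu$ be its distribution.

For $x=\rho(\cos\alpha,\sin\alpha)$ we have $x\cdot y=\rho r\sin(\theta+\alpha)$. By \eqref{eq:conedist}, \eqref{eq:moments} and $\int q=0$, it follows that $F^0_\mu=F^0_{\psi_0}$ on $\mathcal W$. Elsewhere the two functions differ by $O(\kappa)$. By \eqref{eq:key}, the Hessians of $F^t_\mu$ and $F^t_{\psi_0}$ differ by $O(\kappa)$, uniformly in $t\in(0,1]$. By Theorem~\ref{thm:hessian}, $F^t_{\psi_0}\to F^0_{\psi_0}$ in $C^2(\M)$. Fixing $\kappa$ and $t_0$ small therefore gives all of (i) except the pointwise convergence.

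For that, fix $x\in U$, so that $|\alpha|<\pi/4$. Integrate the Hessian in \eqref{eq:cone} against $h(r)q(\theta)\,r\dd r\dd\theta$, and substitute $\theta=-\alpha+ts/(\rho r)$. By dominated convergence the integral tends to
\[
-\frac2\rho\,(q_++q_-)\begin{pmatrix}-\sin\alpha\\ \cos\alpha\end{pmatrix}^{\otimes2}\int r^2h(r)\dd r=0,
\]
where $q_\pm$ are the one-sided limits of $q$ at $-\alpha$. This completes (i).

\emph{Step 4: the scale $t$.} Use the Euclidean frame $e_1,e_2$ on $U$, and representatives $y=(y_1,y_2)$ with $y_2>0$. For $s\ne0$ and $r>0$,
\[
\psi(ts,r)\longrightarrow\psi_0(0,r)+\kappa h(r)\sign s\quad\text{as }t\to0^+ .
\]
We have $0=\grad_{\bar x}(F^0_\mu)=\int(2\bar x-2y\sign y_1)\psi\dd y$. Subtract this from the gradient given by \eqref{eq:cone}, and substitute $y=(ts,r)$. Dominated convergence yields
\[
\frac1t\,\grad_{\bar x}(F^t_\mu)\longrightarrow-2e_2\iint r(\tanh s-\sign s)\big(\psi_0(0,r)+\kappa h(r)\sign s\big)\dd s\dd r=0 .
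\]
The first summand vanishes because it is odd in $s$, and the second vanishes by \eqref{eq:moments}. Since $\hess(F^t_\mu)\ge I$ on $U$, we obtain $x^t_\star=\bar x+o(t)$.

Apply the same substitution to the contribution of $\kappa hq$ to the Hessian. Using $\int_\R\sech^2(s+a)\sign s\dd s=-2\tanh a$, we find that, locally uniformly in $w\in\R^2$,
\begin{equation}\label{eq:layer}
\hess_{x^t_\star+tw}(F^t_\mu)\longrightarrow H^0+k(w_2)\,e_2e_2^\top,\qquad k(u)=4\kappa\int r^2h(r)\tanh(ru)\dd r .
\end{equation}
Here $H^0=\hess_{\bar x}(F^0_\mu)$. We have $k(0)=0$, and $k'(0)\ne0$ by \eqref{eq:moments}.

\emph{Step 5: limit laws.} Taking $w=0$ in \eqref{eq:layer} shows that $H^t$ is continuous on $[0,t_0]$. So $-(H^t)^{-1}G^t$ is a continuous Gaussian process. On any finite set of times, the expansion in \eqref{eq:Q} holds by Taylor's formula. The proof of \eqref{eq:linear}, restricted to that set, gives convergence of the finite dimensional distributions.

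For large $n$ we have $\phi^t_n(w)\ge\frac12|w|^2$ on $|w|\le\sqrt n\delta_n$, for all $t\le t_0$. Comparing $Z^t_n$ with $w=0$ in \eqref{eq:expand} gives $\sup_{t\le t_0}|Z^t_n|=O_{\mathbb P}(1)$. This proves (ii).

For $t_n=n^{-1/2}$, \eqref{eq:layer} shows that $\phi^{t_n}_n$ converges locally uniformly to a smooth function $\phi$ with Hessian $H^0+k(w_2)e_2e_2^\top\ge I$. By tightness and Lemma~\ref{lem:limit}(i), $Z^{t_n}_n$ converges in law to $(\nabla\phi)^{-1}(-G^0)$. The matrix $\Gamma^0$ is invertible and $\phi$ is not quadratic. By Lemma~\ref{lem:limit}(ii), this law is not Gaussian. If the UCLT held on some interval $[0,T]$, then by (P3) this law would be a weak limit of Gaussian laws, and hence Gaussian. This contradiction proves (iii).
\end{proof}

\end{document}
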